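\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{The Price of Hiding Participation in Fair Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm that runs a clinical trial should protect its patients' privacy and treat early and late patients fairly. Known results suggest that these goals barely interact and are cheap to meet together. Those results hide a patient's outcome. They do not hide the fact that she enrolled, which already reveals her diagnosis. We study participation privacy: adding or removing one patient may change the joint law of the other patients' treatments by a factor of at most $e^\epsilon$.

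We prove that this kind of privacy forces fairness. For every such algorithm, every instance and every window of consecutive rounds, the unnormalized Theil inequality index of the ex-ante rewards is at most $3\epsilon$. Learning must therefore be slow, and we determine how slow. With $k$ arms and $T$ patients, the minimax Nash regret and the minimax average regret are both $\min\{1,e^{\Theta(1/\sqrt\epsilon)}\sqrt{k/T}\}$, up to a fixed power of $\log T$. Under $(\epsilon,\delta)$ participation privacy, the exponential factor is replaced by an additive term that is polynomial in $1/\epsilon$ and logarithmic in $1/\delta$.
\end{abstract}

\section{Introduction}

Consider a trial in which $T$ patients arrive one at a time and each receives one of $k$ drugs. Early outcomes guide later prescriptions. This raises a privacy concern, because prescriptions carry information about earlier patients. It also raises a fairness concern, because early patients pay for what later patients gain. Differential privacy (DP) addresses the first. Nash regret \citep{barman}, which evaluates the geometric mean of the patients' expected rewards, addresses the second.

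\citet{source} asked whether the two goals can be met together. They report Nash regret\footnote{$\widetilde O$ hides constants and fixed powers of $\log T$. We assume $2\le k\le T$ throughout.} $\widetilde O(\sqrt{k/T}+k/(\epsilon T))$ under global DP and $\widetilde O(\epsilon^{-1}\sqrt{k/T})$ under local DP. These are the rates for private average regret, so privacy and fairness appear to be separate matters.

Their motivation is that patients want their medical conditions kept secret. The standard definitions, however, protect only the outcome of a patient who is known to be in the trial. In an HIV trial, enrollment itself discloses the condition, and enrollment can leak even when no outcome is ever used. If two drugs are given in alternation, two patients who compare prescriptions can tell that somebody came between them. If the trial changes drug after a random number of patients, a hidden patient can double the chance that the change falls between her two neighbors.

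We ask for DP in its add/remove form \citep{dwork06}: what the other patients see should be almost the same whether or not one person takes part. This ties privacy to fairness across rounds. A patient's presence moves everyone behind her back one place, so hiding her presence limits how much one's place in line can matter. Yet an algorithm learns only if later places are better than earlier ones. This paper determines the resulting trade-off.

\paragraph{Our Contributions}
\begin{itemize}
\item \textbf{Privacy forces fairness.} Every $\epsilon$-participation-private algorithm has unnormalized Theil index at most $3\epsilon$ on every window of rounds, however long (Theorem~\ref{thm:theil}). The order $\epsilon$ is optimal.
\item \textbf{An exponential lower bound.} Every such algorithm has average and Nash regret $\Omega(\min\{1,e^{c/\sqrt\epsilon}\sqrt{k/T}\})$ on some instance (Theorem~\ref{thm:lower}). Timestamps do not help when arrival times are unrestricted (Corollary~\ref{cor:clock}).
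\item \textbf{A matching algorithm.} PP-Fade is $\epsilon$-participation private and has Nash regret $\widetilde O(e^{C/\sqrt\epsilon}\sqrt{k/T})$ (Theorems~\ref{thm:upper} and~\ref{thm:privacy}). In particular, with two drugs, a small constant regret takes $e^{\Theta(1/\sqrt\epsilon)}$ patients.
\item \textbf{A separation between pure and approximate privacy.} With $\delta>0$, Nash regret $\widetilde O\big(\sqrt{k/T}+k/(\epsilon T)+\log(2/\delta)/(\epsilon^2T)\big)$ is attainable (Theorem~\ref{thm:approx}).
\end{itemize}

\section{Preliminaries}

\paragraph{Multi-armed Bandits}
A patient is a vector $u\in[0,1]^k$ of potential outcomes. In round $t$ the algorithm chooses an arm $I_t\in[k]$ from its past observations and sees $X_t=u_t(I_t)$. It knows $k$, $T$ and the privacy parameters. In an \emph{instance}, patients are i.i.d.\ with mean vector $\mu$. Let $\mu^*=\max_a\mu_a$, and let $m_t=\E[\mu_{I_t}]$ be the ex-ante reward of patient $t$. The average and Nash regrets are
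\[
\AR_T=\mu^*-\frac1T\sum_{t=1}^Tm_t,\qquad \NR_T=\mu^*-\Big(\prod_{t=1}^Tm_t\Big)^{1/T}.
\]
By the AM--GM inequality, $\AR_T\le\NR_T$.

\paragraph{Participation Privacy}
For a list $U$ of $N\le T$ patients, let $\cA(U)\in[k]^N$ be the arms that algorithm $\cA$ gives them. The algorithm is not told $N$. A subscript $-s$ deletes the $s$-th entry of a list.

\begin{definition}[Participation privacy]
$\cA$ is $(\epsilon,\delta)$-participation private (PP) if for every list $U$, position $s$ and event $S$,
\[
\Pr[\cA(U)_{-s}\in S]\le e^\epsilon\Pr[\cA(U_{-s})\in S]+\delta,
\]
and the same holds with the two probabilities exchanged. When $\delta=0$ we write $\epsilon$-PP.
\end{definition}

This is joint DP \citep{kearns} with add/remove neighbors. Both sides describe the treatments of the same people, who may pool what they know, including their order of arrival. By comparison, \emph{$\epsilon$-global DP} keeps the list of participants fixed and bounds by $e^\epsilon$ the effect of changing one reward on the law of $I_{1:T}$.

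As in the usual bandit model, the algorithm's only clock is the number of patients so far. A fixed public calendar of $T$ slots, in which an absent patient leaves her slot empty, is a different model. Nothing shifts there, and our lower bound does not apply.

Logarithms are natural unless marked otherwise, and constants in $O(\cdot)$ are absolute. We write $x=e^{\pm c}y$ for $e^{-c}y\le x\le e^cy$. For a distribution $p$ on $[k]$ and a word $x$, put $p^{\otimes}(x)=\prod_tp(x_t)$.

\section{A Primer on Algorithm Design}\label{sec:design}

Our algorithms decide which arms to keep by private elimination, as in \citet{sajed}. The difficulty is to move from one policy to the next without creating a landmark by which patients can count one another.

Let $0<\epsilon\le1$, $\eta=\epsilon/C_0$ and $H=\lceil2\log T\rceil$. Here $C_0$, and $B\ge17$ and $C_1$ below, are sufficiently large absolute constants. Call a pair $(p,p')$ of positive distributions on $[k]$ a \emph{small step} if
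\[
\sum_ap'(a)\big(p(a)/p'(a)\big)^{\theta}\le e^\eta\qquad\text{for }\theta=B\text{ and }\theta=-B.
\]

\begin{lemma}[Short paths]\label{lem:path}
There is an integer $L=O(\eta^{-1/2}+\log H)$ such that any two distributions $q,q'$ with entries at least $e^{-H}$ are joined by $L$ small steps through mixtures of $q$ and $q'$.
\end{lemma}

\paragraph{Schedule}
There are stages $0,\dots,J$, where $J=HL$, grouped into epochs $0,\dots,H$. Epoch $0$ is stage $0$, and epoch $\ell\ge1$ consists of stages $(\ell-1)L+1,\dots,\ell L$. Put
\[
n_0=\lceil C_1(JH/\eta)^3\rceil,\qquad
n_j=\begin{cases}\lceil32H/\eta\rceil\,n_{j-1}&\text{if stage $j$ opens an epoch,}\\ 8n_{j-1}&\text{otherwise.}\end{cases}
\]
Stage $j$ ends at round $4n_j$, so epoch $\ell$ ends at round $N_\ell=4n_{\ell L}$. Note that $N_H\ge T$.

\paragraph{Step I (Slow Fading)}
Epoch $\ell$ has an active set $A_\ell$, with $A_0=[k]$, and a target policy
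\[
q_\ell=(1-1/T)\,\Unif(A_\ell)+(1/T)\,\Unif([k]).
\]
Let $p_{(\ell-1)L},\dots,p_{\ell L}$ be the path from $q_{\ell-1}$ to $q_\ell$ given by Lemma~\ref{lem:path}. Define $h_0=0$ and
\[
h_j=\log\frac{p_{j-1}}{p_j}\quad(j\ge1),\qquad \Lambda_j(\theta)=\log\sum_ap_j(a)e^{\theta h_j(a)}.
\]
Then $|h_j|\le H$ and $\Lambda_j(0)=\Lambda_j(1)=0$. By convexity, $|\Lambda_j|\le\eta$ on $[-B,B]$. The tent weights
\[
w_j(t)=\frac{(n_j-|t-2n_j|)_+}{n_j^2}
\]
sum to one, so $\theta_j(t)=\sum_{r\ge t}w_j(r)$ falls from $1$ to $0$ inside stage $j$. For a round $t$ of that stage, let
\begin{equation}\label{eq:ideal}
\pi_t=p_j\exp\big(\theta_j(t)h_j-\Lambda_j(\theta_j(t))\big).
\end{equation}
This policy moves from $p_{j-1}$ to $p_j$. The \emph{ideal process} draws the arms of each epoch independently, with $I_t\sim\pi_t$.

\paragraph{Step II (Private Elimination)}
After epoch $\ell<H$, compute for each $a\in A_\ell$
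\[
\widetilde\mu_a=\frac{\sum_t\mathbf 1\{I_t=a\}X_t+\mathrm{Lap}(2H/\eta)}{\sum_t\pi_t(a)},
\]
where the sums run over that epoch and the noise variables are independent. Then set
\begin{equation}\label{eq:elim}
A_{\ell+1}=\Big\{a\in A_\ell:\ \widetilde\mu_a\ge\max_{a'\in A_\ell}\widetilde\mu_{a'}-2\rho_\ell\Big\},\qquad
\rho_\ell=\sqrt{\frac{12kH}{N_\ell}}+\frac{18kH^2}{\eta N_\ell}.
\end{equation}

\paragraph{Step III (Guarded Sampling)}
Shifting stage $j$ by one round multiplies the ideal likelihood of a word $x$ by $\exp(-\sum_tw_j(t)h_j(x_t))$. This factor is near one for typical words, but pure privacy must hold for every word. We therefore change the probabilities of the atypical words.

Fix a smooth function $\phi:\mathbb R\to[-2,2]$ with $\phi(y)=y$ on $[-1,1]$, with $0\le\phi'\le1$, and with bounded second and third derivatives. Let $M_j=\eta n_j$ and $Y_{j,t}(x)=M_j^{-1}\sum_{r\le t}h_j(x_r)$. Define the following functions of the first $3n_j$ letters of $x$:
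\begin{align*}
F_j&=M_j\sum_tw_j(t)\phi(Y_{j,t})-\sum_t\Lambda_j(\theta_j(t)),&
D_j&=\sum_tw_j(t+1)\big(1-\phi'(Y_{j,t})\big),\\
E_j&=n_j\sum_t\big(w_j(t+1)-w_j(t)\big)\phi(Y_{j,t}),&
G_j&=M_jd_j^2,\quad d_j=\sqrt{D_j^2+(|E_j|-1/J)_+^2}.
\end{align*}
Here $F_j$ is a clipped log-likelihood ratio of fade $j$ against $p_j^\otimes$. The quantity $D_j$ measures how much clipping occurred, and $E_j$ measures the response of $F_j$ to a shift. The penalty $G_j$ vanishes on typical words. We always have $|F_j|\le4M_j$ and $d_j\le5$.

With $b_0=0$ and $b_i=M_i$ for $i\ge1$, define
\begin{equation}\label{eq:W}
W_\ell(x)=p_{\ell L}^\otimes(x)\sum_{i=0}^{\ell L}e^{\Phi_{\ell,i}(x)},\qquad
\Phi_{\ell,i}=-b_i+\sum_{j=i}^{\ell L}\big(F_j-(1-2^{i-j})G_j\big).
\end{equation}
Component $i$ describes a history in which the fades before stage $i$ never happened. Note that $W_0=p_0^\otimes$ is the uniform law.

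\section{PP-Fade: Nash Regret under Pure Participation Privacy}

Algorithm~\ref{alg} combines the three steps. It is online because $W_\ell$ depends only on $A_0,\dots,A_\ell$.

\begin{algorithm}[h]
\caption{PP-Fade}\label{alg}
\textbf{Input:} Number of arms $k$, horizon $T$, privacy budget $\epsilon$
\begin{algorithmic}[1]
\STATE Set $A_0=[k]$. Give the patients of epoch $0$ independent uniform arms.
\FOR{$\ell=1,\dots,H$, as long as patients arrive}
\STATE Compute $A_\ell$ from epoch $\ell-1$ by \eqref{eq:elim}, and form $W_\ell$ by \eqref{eq:W}.
\STATE Let $x$ be the word of all arms given so far.
\STATE Draw $y\in[k]^{N_\ell-N_{\ell-1}}$ with probability proportional to $W_\ell(xy)$.
\STATE Give the arms in $y$ to the patients of epoch $\ell$, in order.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nash regret]\label{thm:upper}
There is an absolute constant $C$ such that, for $0<\epsilon\le1$ and every instance, PP-Fade has
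\[
\NR_T\le e^{C/\sqrt\epsilon}\,(\log T)^C\sqrt{k/T}.
\]
\end{theorem}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
PP-Fade is $\epsilon$-PP. It is also $\epsilon$-global DP.
\end{theorem}

\begin{remark}[Privacy cost]
A change of policy takes $O(\epsilon^{-1/2}+\log H)$ small steps, and each step after the first multiplies the elapsed time by eight. This produces the factor $e^{C/\sqrt\epsilon}$. The power of $\log T$ does not depend on $\epsilon$.
\end{remark}

\section{Participation Privacy Forces Fairness}

The next theorem assumes nothing about the algorithm's objective.

\begin{theorem}[Privacy bounds inequality]\label{thm:theil}
Fix $\epsilon>0$, an $\epsilon$-PP algorithm, an instance, a function $f:[k]\to[0,1]$ and a window $\mathcal I\subseteq[T]$ of $N$ consecutive rounds. Let $f_t=\E f(I_t)$, and let $\bar f$ be its average over $\mathcal I$. Then, with terms having $f_t=0$ read as zero,
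\begin{equation}\label{eq:theil}
\frac1N\sum_{t\in\mathcal I}f_t\log\frac{f_t}{\bar f}\le3\epsilon.
\end{equation}
Moreover, if the rewards $m_t$ on $\mathcal I$ have average $\bar m$ and minimum $m_{\min}>0$, then
\begin{equation}\label{eq:amgm}
\bar m-\Big(\prod_{t\in\mathcal I}m_t\Big)^{1/N}\le3\epsilon\mu^*\Big(1+\log\frac{\bar m}{m_{\min}}\Big).
\end{equation}
\end{theorem}

The left side of \eqref{eq:theil} is $\bar f$ times the inequality index of \citet{theil}. Taking $f(a)=\mu_a/\mu^*$ bounds that index for the ex-ante rewards by $3\epsilon\mu^*/\bar m$. Taking $f$ to be an indicator shows that the expected share of patients who receive the best drug grows by only $O(\sqrt\epsilon)$ each time the trial doubles in size. This gives the lower bound.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\epsilon>0$ and every $\epsilon$-PP algorithm, some Bernoulli instance has
\[
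\NR_T\ge\AR_T\ge\frac1{140}\min\Big\{1,\ 2^{1/(40\sqrt\epsilon)}\sqrt{k/T}\Big\}.
\]
\end{theorem}

\begin{remark}[Comparison with the upper bound]
Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only in the constant multiplying $1/\sqrt\epsilon$ and in a fixed power of $\log T$. It follows that $3\epsilon$ in \eqref{eq:theil} cannot be replaced by $o(\epsilon)$. Otherwise the proof of Theorem~\ref{thm:lower} would contradict Theorem~\ref{thm:upper}.
\end{remark}

Suppose next that patients carry increasing integer timestamps, which the algorithm sees. Removing a patient removes her timestamp, and privacy must hold for all lists of timestamps.

\begin{corollary}[Timestamps]\label{cor:clock}
For every $\epsilon$-PP algorithm with timestamps, there are a fixed list of timestamps and a Bernoulli instance with $\AR_T\ge\frac1{280}\min\{1,2^{1/(40\sqrt{2\epsilon})}\sqrt{k/T}\}$.
\end{corollary}

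\section{APP-Fade: Nash Regret under Approximate Participation Privacy}

When $\delta>0$, atypical words can be ignored, so neither small steps nor guarded sampling is needed. Let APP-Fade be the ideal process \eqref{eq:ideal} with the elimination rule \eqref{eq:elim} and the parameters
\[
\eta=\epsilon/2,\qquad L=1,\qquad p_j=q_j,\qquad n_j=8^j\big\lceil32H^2\log(2/\delta)/\epsilon^2\big\rceil.
\]

\begin{theorem}[Approximate privacy]\label{thm:approx}
For $0<\epsilon\le1$ and $0<\delta<1$, APP-Fade is $(\epsilon,\delta)$-PP and $\epsilon$-global DP, and
\[
\NR_T=\widetilde O\Big(\sqrt{\frac kT}+\frac k{\epsilon T}+\frac{\log(2/\delta)}{\epsilon^2T}\Big).
\]
\end{theorem}

\section{Analysis and Proof Sketch}

The analysis of PP-Fade rests on two properties of the weights \eqref{eq:W}. Both hold for every fixed sequence of nonempty active sets. Write $x^a$ for the word $x$ with the letter $a$ inserted at position $s$.

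\begin{lemma}[Insertion]\label{lem:insert}
For every $x\in[k]^{N_H-1}$ and $s\le N_H$, we have $\sum_aW_H(x^a)=e^{\pm O(\eta)}W_H(x)$.
\end{lemma}

A small step can move the policy by order $\sqrt\eta$. Because the inserted letter is summed out, its effect on a clipped fade is of second order, namely $O(\eta)$. The main difficulty is that an insertion shifts every later fade, so these errors could add up over all $J$ stages. The graded penalties prevent this. A component of \eqref{eq:W} has non-negligible weight only if its deviations $d_j$ decay geometrically, and then its errors are summable.

\begin{lemma}[Consistency]\label{lem:consistent}
Let $\tau=\eta/(8HT)$. For every $\ell\ge1$ and every $x\in[k]^{N_{\ell-1}}$,
\[
\sum_y\Big|\frac{W_\ell(xy)}{W_{\ell-1}(x)}-\Pi(y)\Big|\le\tau,
\]
where $\Pi$ is the product of the policies $\pi_t$ over epoch $\ell$.
\end{lemma}

This lemma has two uses. It shows that the online algorithm gives every word nearly its intended weight, as privacy requires. It also shows that the algorithm is close to the ideal process, whose regret is easy to bound.

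\begin{lemma}[Ideal process]\label{lem:ideal}
Let $a^*$ be an optimal arm. With the parameters of either algorithm, the ideal process has $\Pr[I_t=a^*]\ge3/(4k)$ in every round. For $t$ in epoch $\ell\ge2$, it has $\mu^*-m_t\le\min\{1,4\rho_{\ell-2}\}+2k/T$.
\end{lemma}

The fairness theorem comes from the following fact about random sequences, which we prove by sorting a word one letter at a time.

\begin{lemma}[Domination by an exchangeable law]\label{lem:exch}
Let $Z_1,\dots,Z_N$ be random bits, and let $P(x)$ be the probability that they begin with $x$. Suppose that
\begin{equation}\label{eq:contract}
P(x0y)+P(x1y)=e^{\pm\epsilon}P(xy)\qquad\text{whenever }|xy|<N.
\end{equation}
Then some exchangeable law $Q$ on $\{0,1\}^N$ satisfies $P(z)\le e^{3\epsilon N}Q(z)$ for all $z\in\{0,1\}^N$.
\end{lemma}

\section{Conclusion}

Once privacy covers participation, it imposes fairness across rounds, at a price of $e^{\Theta(1/\sqrt\epsilon)}$ in minimax regret. Allowing $\delta>0$ removes the exponential price. We have not optimized constants, so the separation concerns small $\epsilon$. PP-Fade needs to know $T$, and we do not give an efficient implementation of its sampling step. An efficient anytime algorithm, the sharp constant in the exponent and the optimal dependence on $\delta$ remain open.

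\appendix
\section*{Appendix}
Appendix~\ref{app:related} reviews earlier work. Appendix~\ref{app:privacy} proves that PP-Fade is private, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Related Work}\label{app:related}

\paragraph{Fairness across Rounds.}
Nash regret is due to \citet{barman}. \citet{krishna} and \citet{revisit} extended it to $p$-means, and \citet{price} obtained tight rates for negative $p$ with sub-Gaussian rewards. The joint study of privacy and Nash regret by \citet{source} is our starting point. A formal analogy between DP and individual fairness was drawn by \citet{aware}.

\paragraph{Private Bandits.}
When outcomes are protected and arms are public, the minimax average regret is $\min\{1,\sqrt{k/T}+k/(\epsilon T)\}$ up to logarithms \citep{sajed,azize}. \citet{luu} determines the rate under joint DP, where a patient's own arm is hidden. All of these works replace one patient's data and keep everyone's position fixed.

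\paragraph{Insertions in Streams.}
The closest privacy notion is that of \citet{edit}, in which one person's participation inserts an event and shifts later events. They study continual counting and obtain error of the same order as in the standard model. Their output is a public stream indexed by time. Our outputs belong to people and shift with them, so even a schedule that ignores the data can violate privacy.

\paragraph{Exchangeability.}
An infinite sequence whose law is invariant under deletions is exchangeable \citep{ryll}. \citet{dodos} study approximately spreadable finite arrays, and the Ramsey argument in Corollary~\ref{cor:clock} is the standard way to obtain such arrays. Pointwise domination of a symmetric law by a mixture of product laws is known as a de Finetti reduction \citep{ckr}. Lemma~\ref{lem:exch} has a similar form, but assumes only approximate invariance under single deletions.

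\section{Privacy Analysis of Algorithm~\ref{alg}}\label{app:privacy}

\subsection{Proof of Lemma~\ref{lem:insert}}

Write $\Delta g=g(x^a)-g(x)$. Throughout this proof, coefficients that multiply $h_j(a)$ do not depend on $a$, and error bounds are uniform in $a$.

\emph{Step 1: one stage.} Drop the index $j$. The functions $F/M$ (up to an additive constant), $D$ and $E$ all have the form $\Gamma=\sum_tv(t)g(Y_t)$. In each case $g,g',g''$ are bounded, $v$ is supported in $[n,3n)$, and
\[
|v(t)|\le1/n,\qquad\sum_t|v(t+1)-v(t)|\le4/n.
\]
Insertion leaves $Y_t$ unchanged for $t<s$ and replaces it by $Y_{t-1}+h(a)/M$ for $t\ge s$. Taylor's theorem gives
\begin{align}
M\Delta\Gamma={}&h(a)\sum_{t\ge s-1}v(t+1)g'(Y_t)\notag\\
&+M\Big[v(s)g(Y_{s-1})+\sum_{t\ge s}\big(v(t+1)-v(t)\big)g(Y_t)\Big]+O(H^2/M).\label{eq:taylor}
\end{align}
The coefficient of $h(a)$ is $O(1)$, and the middle term is $O(M/n)=O(\eta)$.

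The function $d^2$ is the squared distance from $(D,E)$ to a segment. Its gradient is therefore $2$-Lipschitz and has norm $2d$. By \eqref{eq:taylor}, $\Delta D$ and $\Delta E$ are $O(H/M)$. Hence
\begin{align}
\Delta F_j&=O(1)\,h_j(a)+O(\eta+H^2/M_j),\label{eq:dF}\\
\Delta G_j&=O(d_j)\,h_j(a)+O(\eta d_j+H^2/M_j).\label{eq:dG}
\end{align}
If $s\le n_j$, then $w_j(s)=0$ and the sums in \eqref{eq:taylor} cover the whole support, so
\begin{equation}\label{eq:dFearly}
\Delta F_j=(1-D_j)h_j(a)+\eta E_j+O(H^2/M_j).
\end{equation}
If $s>3n_j$, then $\Delta F_j=\Delta G_j=0$.

\emph{Step 2: which components matter.} Write $\Phi_i=\Phi_{H,i}$. Call $i<J$ \emph{negligible} if $\Phi_i(x)\le\Phi_{i+1}(x)-M_0$. By Step 1, every $|\Delta\Phi_i|$ is $O(JH)$. The negligible components thus contribute at most $Je^{O(JH)-M_0}W_H(x)$ to each of $W_H(x)$ and $\sum_aW_H(x^a)$. For large $C_1$, this is at most $\eta W_H(x)$.

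For any other $i<J$, use the identity
\[
\Phi_i-\Phi_{i+1}=b_{i+1}-b_i+F_i-\sum_{j>i}2^{i-j}G_j.
\]
It gives $2^{i-j}M_jd_j^2\le M_0+M_{i+1}+4M_i\le2M_{i+1}$ for $j>i$. Since $M_j\ge8^{j-i-1}M_{i+1}$ and $d_i\le5$, every non-negligible $i$, including $i=J$, satisfies
\begin{equation}\label{eq:decay}
d_j\le5\cdot2^{i-j}\qquad\text{for all }j\ge i.
\end{equation}

\emph{Step 3: adding the stages.} Fix a non-negligible $i$. It remains to show that
\[
\sum_ap_J(a)e^{\Delta\Phi_i}=e^{\pm O(\eta)}.
\]
Let $r$ be the first index in $\{i,\dots,J\}$ with $s\le3n_r$. If there is none, the sum equals one. Otherwise stages $i,\dots,r-1$ are unaffected, and $s\le n_j$ for all $j>r$.

Apply \eqref{eq:dF} to stage $r$, \eqref{eq:dFearly} to the later stages, and \eqref{eq:dG} to all of them. We have $0\le D_j\le d_j$, $|E_j|\le1/J+d_j$ and $\sum_jH^2/M_j=O(\eta)$. With \eqref{eq:decay}, this yields
\[
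\Delta\Phi_i=\sum_{j>r}h_j(a)+\sum_{j\ge r}\zeta_jh_j(a)+O(\eta),\qquad|\zeta_j|\le C_\phi2^{r-j},
\]
where $C_\phi$ depends only on $\phi$. Since $p_J\exp(\sum_{j>r}h_j)=p_r$,
\begin{equation}\label{eq:ratio}
\sum_ap_J(a)e^{\Delta\Phi_i}=e^{\pm O(\eta)}\sum_ap_r(a)e^{\xi(a)},\qquad\xi=\sum_{j\ge r}\zeta_jh_j.
\end{equation}

\emph{Step 4: summing out the letter.} This step is a form of the weak triangle inequality for R\'enyi divergence \citep[cf.][]{mironov}. Let $\cK_j$ be the set of functions $g$ with $\sum_ap_j(a)e^{g(a)}\le e^\eta$ and $\sum_ap_j(a)e^{-g(a)}\le e^\eta$. This set is convex and symmetric, and it contains $Bh_j$.

If $g\in\cK_j$, then $h_j\pm(1-1/B)g\in\cK_j$ by convexity. As $p_{j-1}=p_je^{h_j}$, it follows that $(1-1/B)g\in\cK_{j-1}$. Iterating, and using $B\ge4$, we get $(3/4)^{j-r}Bh_j\in\cK_r$ for all $j\ge r$. Choose $B\ge3C_\phi$. Then
\[
\sum_{j\ge r}\frac{|\zeta_j|}{B}\Big(\frac43\Big)^{j-r}\le\frac{3C_\phi}B\le1,
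\]
so $\xi\in\cK_r$. The last sum in \eqref{eq:ratio} is therefore at most $e^\eta$. By Cauchy--Schwarz, it is also at least $e^{-\eta}$. \qed

\subsection{Proof of Lemma~\ref{lem:consistent}}

Let $j_0=(\ell-1)L$ and $j_1=\ell L$. The schedule ensures that
\begin{equation}\label{eq:sep}
H|x|\le M_j/8\qquad\text{for all }j>j_0.
\end{equation}
In particular, any two of the numbers $p_i^\otimes(x)$ are within a factor $e^{M_j/8}$.

Let $\bar F_j$ be $F_j$ with $\phi$ replaced by the identity. Exchanging the order of summation gives
\[
\bar F_j(z)=\sum_t\big[\theta_j(t)h_j(z_t)-\Lambda_j(\theta_j(t))\big].
\]
So, for $j_0<i\le j_1+1$, the function $\Pi_i=p_{j_1}^\otimes\exp(\sum_{j=i}^{j_1}\bar F_j)$ is a product probability measure on $[k]^{N_\ell}$. Its factors are $p_{i-1}$ before stage $i$ and $\pi_t$ from stage $i$ on. In particular, $\Pi_{j_0+1}(\cdot\mid x)=\Pi$.

\emph{Claim.} For $j_0<i\le j_1$ and any coefficients $c_j\ge0$, the function
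\[
\nu(y)=\frac{p_{j_1}^\otimes(xy)}{p_{i-1}^\otimes(x)}\exp\Big(\sum_{j=i}^{j_1}(F_j-c_jG_j)(xy)\Big)
\]
is within $\tau/2$ of $\Pi_i(\cdot\mid x)$ in $\ell_1$.

To prove the claim, let $\cT_j$ be the event that $|Y_{j,t}|\le1$ for all $t\le3n_j$. On this event $F_j=\bar F_j$ and $D_j=0$.

Under either $\Pi_j$ or $\Pi_{j+1}$, each of the first $3n_j$ letters has law $p_je^{\theta h_j-\Lambda_j(\theta)}$ for some $\theta\in[0,1]$. As $B\ge17$, both $e^{16h_j}$ and $e^{-16h_j}$ have mean at most $e^{2\eta}$ under this law. By \eqref{eq:sep}, the prefix contributes at most $1/8$ to $|Y_{j,t}|$. The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:tail}
\Pi_j(\cT_j^c\mid x),\ \Pi_{j+1}(\cT_j^c\mid x)\le2\exp\big(-16\cdot\tfrac78M_j+6\eta n_j\big)=2e^{-8M_j}.
\end{equation}
Suppose that one of $\cT_i,\dots,\cT_{j_1}$ fails at $xy$. We use $|F_j|\le4M_j$, the geometric growth of $M_j$, and \eqref{eq:sep} in two ways.
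\begin{itemize}
\item If $j$ is the first index that fails, the earlier stages are unclipped, so $\Pi_i(y\mid x)\le e^{2M_j}\Pi_j(y\mid x)$.
\item If $j$ is the last index that fails, the later stages are unclipped, so $\nu(y)\le e^{6M_j}\Pi_{j+1}(y\mid x)$.
\end{itemize}
By \eqref{eq:tail}, each of $\nu$ and $\Pi_i(\cdot\mid x)$ gives such words total mass at most $2Je^{-2M_0}$.

On the remaining words $\nu\le\Pi_i(\cdot\mid x)$, with equality unless some $|E_j|>1/J$. For these words $z=xy$, summation by parts gives
\[
\eta E_j=-\sum_tw_j(t)h_j(z_t).
\]
Under $\Pi_i(\cdot\mid x)$ the sum on the right has independent terms and mean
\[
\sum_t\big(\theta_j(t)-\theta_j(t+1)\big)\Lambda_j'(\theta_j(t)).
\]
This is a Riemann sum of mesh at most $1/n_j$ for $\int_0^1\Lambda_j'=0$. The integrand is monotone and bounded by $H$, so the mean is at most $2H/n_j\le\eta/(2J)$ in absolute value. Since $\sum_tw_j(t)^2\le1/n_j$, Hoeffding's inequality shows that the sum exceeds $\eta/J$ in absolute value with probability at most $2\exp(-n_j\eta^2/(8J^2H^2))$.

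The total $\ell_1$ distance is thus at most $4Je^{-2M_0}+2Je^{-C_1JH/(8\eta)}$. As $T\le e^H$, this is at most $\tau/2$ for large $C_1$. The claim follows.

Now split $W_\ell(xy)$ into its components. A component $i\le j_0$ equals the corresponding component of $W_{\ell-1}(x)$ times a function $\nu$ with starting index $j_0+1$. By the claim, the sum of these components is within $\frac\tau2W_{\ell-1}(x)$ of $W_{\ell-1}(x)\Pi$ in $\ell_1$.

A component $i>j_0$ has total mass at most $2e^{-M_i}p_{i-1}^\otimes(x)$, again by the claim. Component $j_0$ shows that $W_{\ell-1}(x)\ge e^{-5M_{j_0}}p_{j_0}^\otimes(x)$. By \eqref{eq:sep} and $M_{j_0}\le M_i/8$, the components $i>j_0$ together have mass at most $2Je^{-M_0/4}W_{\ell-1}(x)\le\frac\tau2W_{\ell-1}(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:privacy}}

Append dummy patients so that $U$ has length $N_H$. Discarding their arms afterwards is post-processing. We prove privacy even when the active sets $A=(A_1,\dots,A_H)$ are released.

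Fix $A$, which fixes all policies and weights. Let $\sigma(U,z)$ be the product of the $H$ conditional probabilities that \eqref{eq:elim} returns these sets when the arms are $z$. By Lemma~\ref{lem:consistent}, the normalizing constant in epoch $\ell$ is $W_{\ell-1}$ of the prefix, times a factor in $[1-\tau,1+\tau]$. The sampling probabilities telescope, so
\[
\Pr\nolimits_U[A,z]=e^{\pm\eta}\,\sigma(U,z)\,W_H(z).
\]
The same formula holds for $U_{-s}$ and words $x$ of length $N_H-1$. Indeed $\sum_aW_H(xa)=W_H(x)$, because no $\Phi_{H,i}$ depends on the last letter.

Passing from $(U_{-s},x)$ to $(U,x^a)$ replaces at most one arm--outcome pair in the multiset of pairs of each epoch. Each vector of reward totals therefore moves by at most $2$ in $\ell_1$. The Laplace noise bounds the effect by $e^{\eta/H}$ per epoch, so $\sigma(U,x^a)=e^{\pm\eta}\sigma(U_{-s},x)$ for every $a$. Lemma~\ref{lem:insert} now gives
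\[
\sum_a\Pr\nolimits_U[A,x^a]=e^{\pm O(\eta)}\Pr\nolimits_{U_{-s}}[A,x].
\]
This is $\epsilon$-PP for large $C_0$. Changing a single reward affects only one factor of $\sigma$, which proves global DP. \qed

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:path}}

Consider the mixtures $(1-\alpha)q+\alpha q'$ with $\alpha=1/(1+e^{-z})$, and put $z_*=H+\log(2B/\eta)$. When $z\le-z_*$, the mixture is within a factor $e^{\pm\eta/B}$ of $q$ in every coordinate. When $z\ge z_*$, the same holds for $q'$. This supplies the first and last steps. In between, start at $z=-z_*$ and iterate $z\mapsto z+d(z)$ until $z\ge z_*$, where
\[
d(z)=\frac{\log(1+y)}{2B},\qquad y=\sqrt\eta\,e^{|z|/2}.
\]

\emph{Each step is small.} For $\theta=\pm B$, the function $(u,v)\mapsto v(u/v)^\theta$ is convex and homogeneous, hence subadditive. It therefore suffices to check the two Bernoulli laws with log-odds $z$ and $z+d$. With $\psi(z)=\log(1+e^z)$, the logarithm of the sum to be bounded is
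\[
\Lambda(\theta)=\psi(z+(1-\theta)d)-\theta\psi(z)-(1-\theta)\psi(z+d).
\]
It vanishes at $0$ and $1$. Since $\psi''(z)\le e^{-|z|}$, we have $\Lambda''\le d^2e^{2Bd-|z|}$ on $[-B,B]$. The error formula for linear interpolation gives
\[
\Lambda(\pm B)\le B^2d^2e^{2Bd-|z|}=\tfrac14(1+y)\log^2(1+y)\,e^{-|z|}\le\tfrac14y^2e^{-|z|}\le\eta,
\]
where we used $\log(1+y)\le y/\sqrt{1+y}$.

\emph{There are few steps.} For an integer $0\le r\le\log(1/\eta)$, at most $2+2/d(r)\le2+8B\eta^{-1/2}e^{-r/2}$ iterates have $|z|\in[r,r+1)$. These bounds sum to $O(\eta^{-1/2})$. If $|z|=\log(1/\eta)+v$ with $v\ge0$, then $d(z)\ge(1+v)/(8B)$. Each dyadic range of $1+v$ thus contains $O(1)$ iterates. The total is $O(\eta^{-1/2}+\log z_*)=O(\eta^{-1/2}+\log H)$. \qed

\subsection{Proofs of Lemma~\ref{lem:ideal} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
In epoch $\ell\ge1$, every policy on the path gives mass at least $1/k$ to each arm of $A_\ell$, and mass $1/(kT)$ to each arm outside $A_{\ell-1}$. The policy $\pi_t$ is $p_{j-1}^\theta p_j^{1-\theta}$ divided by a number in $[1/k,1]$. Hence $\pi_t(a)\ge1/k$ on $A_\ell$, which also holds in epoch $0$, and $\pi_t$ has total mass at most $k/T$ outside $A_{\ell-1}$.

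For $a\in A_\ell$, the denominator $\Omega$ of $\widetilde\mu_a$ is therefore at least $N_\ell/(2k)$. Given the earlier epochs, the reward total is a sum of independent $[0,1]$ variables with total mean $\mu_a\Omega$ and total variance at most $\Omega$. Bernstein's inequality and the Laplace tail show that, except with probability $3e^{-3H}$,
\[
|\widetilde\mu_a-\mu_a|\le\sqrt{\frac{6H}\Omega}+\frac{3H+6H^2/\eta}\Omega\le\rho_\ell.
\]
All these estimates hold except with probability $3kHe^{-3H}\le3T^{-4}\le\min\{1/4,k/T\}$. While they hold, $a^*$ stays active and every arm of $A_{\ell+1}$ has gap at most $4\rho_\ell$. Both assertions follow by conditioning on the epochs before round $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:consistent}, each epoch is sampled within total variation $\tau$ of $\Pi$. So PP-Fade is within total variation $H\tau\le1/(8T)$ of the ideal process. In particular, $m_t\ge\mu^*/(2k)$ for every $t$. We may assume $\mu^*>0$. Convexity gives $\log(1/r)\le2\log(2k)(1-r)$ on $[1/(2k),1]$, so
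\begin{equation}\label{eq:nashavg}
\NR_T\le\frac{\mu^*}T\sum_t\log\frac{\mu^*}{m_t}\le2\log(2k)\,\AR_T.
\end{equation}
Let $K=\lceil32H/\eta\rceil8^{L-1}$, so that $N_\ell=K^\ell N_0$. A round $t$ in epoch $\ell\ge2$ has $t\le K^2N_{\ell-2}$, and therefore
\[
\min\{1,4\rho_{\ell-2}\}=O\big(KH\eta^{-1/2}\sqrt{k/t}\big).
\]
Summing the bound of Lemma~\ref{lem:ideal} gives $\AR_T\le KN_0/T+O(KH\eta^{-1/2}\sqrt{k/T})$. By Lemma~\ref{lem:path}, both $K$ and $N_0$ are at most $e^{O(1/\sqrt\epsilon)}H^{O(1)}$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:exch} and Theorem~\ref{thm:theil}}

\begin{proof}[Proof of Lemma~\ref{lem:exch}]
Let $\lambda=e^\epsilon$ and $\kappa=e^\epsilon-e^{-\epsilon}$. We first bound the sorted words. Put $a_n=\sum_i\binom niP(0^i1^{n-i})$. Pascal's rule and \eqref{eq:contract}, applied between the two runs, give
\[
a_{n+1}=\sum_i\binom ni\big[P(0^{i+1}1^{n-i})+P(0^i1^{n-i+1})\big]\le\lambda a_n.
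\]
Hence $a_n\le\lambda^n$ for $n\le N$.

Next apply \eqref{eq:contract} at both ends of the run of ones in $0^i1^jy$:
\begin{align*}
P(0^i1^j0y)+P(0^i1^{j+1}y)&\le\lambda P(0^i1^jy),\\
P(0^{i+1}1^jy)+P(0^i1^{j+1}y)&\ge\lambda^{-1}P(0^i1^jy).
\end{align*}
Subtracting,
\[
P(0^i1^j0y)\le P(0^{i+1}1^jy)+\kappa P(0^i1^jy).
\]
Thus the first unsorted zero is either moved to the front or deleted with weight $\kappa$. Process the zeros of a word from left to right in this way. If $z\in\{0,1\}^N$ has $i$ zeros, we obtain
\[
P(z)\le R(z):=\sum_{r=0}^i\binom ir\kappa^rP(0^{i-r}1^{N-i}).
\]
The function $R$ is invariant under permutations. Using $\binom Ni\binom ir=\binom Nr\binom{N-r}{i-r}$, its total mass is
\[
\sum_r\binom Nr\kappa^ra_{N-r}\le(\lambda+\kappa)^N=(2e^\epsilon-e^{-\epsilon})^N\le e^{3\epsilon N}.
\]
Let $Q$ be $R$ divided by its total mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theil}]
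Assume $\bar f>0$. Given the arms, draw independent bits $Z_t$ with means $f(I_t)$ for $t\in\mathcal I$. Deleting one patient from an i.i.d.\ list leaves an i.i.d.\ list. Averaging the privacy inequalities over the patients therefore shows that these bits satisfy \eqref{eq:contract}.

Let $r_t=f_t/\bar f$, and let $Q$ be the law from Lemma~\ref{lem:exch}. Under $Q$, given the number of ones, their positions form a uniform subset. The $r_t$ have average one, so Maclaurin's inequality gives $\E_Q\prod_{t:Z_t=1}r_t\le1$. By Jensen's inequality,
\[
\sum_tf_t\log r_t=\E\log\prod_{t:Z_t=1}r_t\le\log\E\prod_{t:Z_t=1}r_t\le3\epsilon N.
\]
This proves \eqref{eq:theil}.

For \eqref{eq:amgm}, take $f(a)=\mu_a/\mu^*$, so that $r_t=m_t/\bar m$. Every $r>0$ satisfies
\[
r-1-\log r\le\big(1+\max\{0,\log(1/r)\}\big)(r\log r-r+1).
\]
For $r\ge1$ this says $(r+1)\log r\ge2(r-1)$. For $r=e^{-y}<1$ it says $2+2y+y^2\le2e^y$. Averaging over $t$ gives
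\[
1-\Big(\prod_tr_t\Big)^{1/N}\le-\frac1N\sum_t\log r_t\le\Big(1+\log\frac{\bar m}{m_{\min}}\Big)\frac{3\epsilon\mu^*}{\bar m}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:clock}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an instance and an arm $a$. Let $f_t=\Pr[I_t=a]$ and $g_n=\frac1n\sum_{t\le n}f_t$. Suppose that $2n\le T$ and $g_{2n}>0$. By \eqref{eq:theil}, the distribution $t\mapsto f_t/(2ng_{2n})$ on $[2n]$ has relative entropy at most $3\epsilon/g_{2n}$ from the uniform distribution. It gives the first half mass $g_n/(2g_{2n})$. Pinsker's inequality yields $(g_{2n}-g_n)^2\le6\epsilon g_{2n}$, so in all cases
\begin{equation}\label{eq:doubling}
g_{2n}\le g_n+\sqrt{6\epsilon}.
\end{equation}

Now set
\[
r=\min\big\{\lfloor1/(20\sqrt\epsilon)\rfloor,\lfloor\log_2T\rfloor\big\},\qquad n=\lfloor T/2^r\rfloor,\qquad\Delta=\tfrac1{12}\min\{1,\sqrt{k/n}\}.
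\]
When all arms are Bernoulli$(1/2)$, some arm $a$ has at most $n/k$ expected pulls in the first $n$ rounds. Raise its mean to $1/2+\Delta$. As in \citet{auer}, the relative entropy between the two $n$-round histories is at most $4\Delta^2n/k$. On the new instance, Pinsker's inequality gives
\[
g_n\le1/k+\Delta\sqrt{2n/k}\le5/8.
\]
Applying \eqref{eq:doubling} $r$ times gives $g_{2^rn}\le5/8+\sqrt6/20\le3/4$. Since $T/2\le2^rn\le T$, we get $\AR_T\ge\Delta/8$.

If $r=\lfloor\log_2T\rfloor$, then $n=1$ and $\Delta=1/12$. Otherwise $\sqrt{k/n}\ge2^{1/(40\sqrt\epsilon)-1/2}\sqrt{k/T}$. The theorem follows because $96\sqrt2<140$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clock}]
Let $\gamma$ be the claimed bound. Modify the algorithm so that, with probability $\gamma$, it plays independent uniform arms throughout. This preserves privacy, adds at most $\gamma$ to the average regret, and gives every word probability at least $\gamma k^{-T}$.

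For each $N\le T$, color each set of $N$ timestamps by the list of integers $\lfloor\epsilon^{-1}\log\Pr[\cA(U)=x]\rfloor$, over all words $x\in[k]^N$ and all lists $U$ of $N$ patients with binary outcomes. There are finitely many colors. By Ramsey's theorem, some infinite set $z_1<z_2<\cdots$ is homogeneous for every $N\le T$.

Consider the algorithm without timestamps that labels its $t$-th patient $z_t$. After a deletion, relabeling the remaining patients changes each probability by a factor of at most $e^\epsilon$. This algorithm is therefore $2\epsilon$-PP on binary outcomes. The proof of Theorem~\ref{thm:lower} uses only binary outcomes, so its average regret is at least $2\gamma$ on some instance. Undoing the modification leaves at least $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\emph{Regret.} A round $t$ in epoch $\ell\ge2$ has $N_{\ell-2}\ge t/64$. Lemma~\ref{lem:ideal} gives
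\[
\AR_T=O\big(n_0/T+\sqrt{kH/T}+kH^3/(\epsilon T)\big),
\]
and \eqref{eq:nashavg} applies as before.

\emph{Privacy.} Pad $U$ as in the proof of Theorem~\ref{thm:privacy}. Let $P^+$ and $P^-$ be the joint laws of the active sets and the other patients' arms $x$, with and without patient $s$. The bound on $\sigma$ from that proof gives global DP, and it also gives
\[
\Big|\log\frac{P^+}{P^-}\Big|\le\frac\epsilon2+\Big|\sum_{t\ge s}\xi_t\Big|,\qquad\xi_t=\log\frac{\pi_{t+1}(x_t)}{\pi_t(x_t)}.
\]
We have $\xi_t=0$ unless $w_j(t)>0$ for some $j\ge1$. In that case $|\xi_t|\le c_t:=2Hw_j(t)$, and rounds $t$ and $t+1$ both lie in stage $j$.

Condition on $x_1,\dots,x_{t-1}$ and on the active sets chosen before that stage. Then $x_t$ has law $\pi_t$ under $P^-$ and law $\pi_{t+1}$ under $P^+$. So $e^{\xi_t}$ or $e^{-\xi_t}$, respectively, has conditional mean one. By Jensen's inequality and Hoeffding's lemma, the conditional mean of $\xi_t$ is at most $c_t^2/2$ in absolute value.

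Finally, $v:=\sum_tc_t^2\le4H^2\sum_{j\ge1}1/n_j\le H^2/n_0$. Under either law, Azuma's inequality shows that, except with probability $\delta$,
\[
\Big|\sum_{t\ge s}\xi_t\Big|\le\frac v2+\sqrt{2v\log(2/\delta)}\le\frac\epsilon2.
\]
This proves $(\epsilon,\delta)$-PP. \qed

\end{document}
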